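# Nonnegativity Tests of Optimal Order in the Bernstein Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a higher-order convex hull property for the Bernstein basis. For every even $k$, each value of a polynomial is a convex combination of the values of the polynomials of degree at most $k$ that share $k+1$ consecutive Bernstein coefficients with it. This gives explicit nonnegativity tests for scalar and matrix polynomials of any degree. We use them to enlarge the geometric mean test of Harris and Parrilo, and to reduce the worst-case number of subdivisions needed to certify a margin $\delta$ from order $\delta^{-1/2}$ to $O(\delta^{-1/(k+1)})$. We determine the best convergence order of any test that inspects a given number of consecutive coefficients at a time, and the new tests attain it. We also show that the matrix version of the Harris–Parrilo theorem is false, whatever positive constants are used. Our theorem contains a corrected version.

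## 1 Introduction

Consider a cubic in Bernstein form,
$$p(x)=p_0(1-x)^3+3p_1x(1-x)^2+3p_2x^2(1-x)+p_3x^3 .$$
Which simple inequalities among $p_0,\dots,p_3$ place $p$ in the set $\mathcal P$ of polynomials nonnegative on $[0,1]$? We start from two known answers.

1. **Signs.** It is enough that every $p_i\ge0$. This defines the set $\mathcal{NB}$.
2. **Geometric means.** Harris and Parrilo [HP] showed that it is enough to have $p_0,p_3\ge0$, $p_1\ge-2\sqrt{p_0(p_2)_+/3}$ and $p_2\ge-2\sqrt{p_3(p_1)_+/3}$. This defines the set $\mathcal{GB}$.

The main theorem of [HP] asserts that $\mathcal{NB}\subset\mathcal{GB}\subset\mathcal P$ for $n\times n$ polynomial matrices of any degree $d$. Its experiments indicate that $\mathcal{GB}$ saves about a fifth of the subdivisions on random matrix instances.

Neither test accepts the parabola $(3x-1)^2$, whose coefficients are $(1,-1,0,4)$. This limits their performance, because on a short interval around a nondegenerate minimum every polynomial is close to a parabola. Our simplest test accepts every nonnegative quadratic. For cubics it reads
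$$p_0\ge0,\qquad p_0-3p_1+3p_2\ge0,\qquad 3p_1-p_0\ge-2\sqrt{p_0(p_0-3p_1+3p_2)},\tag{1}$$
together with the same inequalities for the reversed coefficient sequence.

For general $d$ and $n$, and each even $k$, we define a test $\mathcal W_k$ with one condition for each block of $k+1$ consecutive coefficients. Our results are as follows.

- **A stronger inclusion theorem.** The inclusion $\mathcal{GB}\subset\mathcal P$ fails for all $n\ge2$ and $d\ge3$ (Theorem 2). Let $\mathcal{CB}$ be the corrected test of Section 5, which equals $\mathcal{GB}$ for scalars. Adjoining the new tests to it gives
$$\mathcal{NB}\subset\mathcal{CB}\subsetneq\mathcal{WB}_2\subset\mathcal{WB}_4\subset\dots\subset\mathcal P ,$$
where level $k$ is exact on polynomials of degree at most $k$ (Theorem 3). For fixed $k$ the cost remains linear in $d$.
- **A better exponent.** To certify $F+\delta I\succeq0$ for a fixed $F\succeq0$, the test $\mathcal{GB}$ can need a number of subdivisions of order $\delta^{-1/2}$. The test $\mathcal W_k$ needs $O(\delta^{-1/(k+1)})$ (Theorem 4 and Proposition 1).
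- **Optimality.** No sound test that inspects $k+1$ consecutive coefficients at a time has a higher order of convergence than $\mathcal W_k$. Moreover, a sound test that inspects fewer than $d$ at a time and contains $\mathcal{NB}$ has order at most two (Theorem 5).

### 1.1 Related work

The sign test goes back to Bernstein and was developed as a range bound by Cargo and Shisha [CS]. Its quadratic convergence under subdivision is classical; see [Le]. The closest work to ours is [HP], which we cite in its arXiv version of September 2023. That paper proves a maximality property of $\mathcal{GB}$ for scalar cubics. It asks about other inexpensive certificates, possibly not containing $\mathcal{NB}$, and about maximality in higher degree and for matrices. Theorem 5 addresses these questions with convergence order as the measure of quality.

Orders above two are known for methods of a different kind. Cornelius and Lohner [CL] compute the range of one low-degree approximant and add a bound for the remainder; see also [HKY, ZCHY]. Quadratic clipping [BJ] bounds such a remainder by its Bernstein coefficients. These methods can reach the same orders as ours, but they are not conditions on neighboring coefficients. What is new here is that such conditions reach every order with no remainder term, together with the exact relation between order and block length. Zhang, Chen, Hormann and Yap [ZCHY] remark that they know of no range function based on the Bernstein approach with order above two. Corollary 1 supplies one in any number of variables.

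Several ingredients have precedents. Bounds through differences of Bernstein coefficients appear in the work of Nairn, Peters and Lutterkort [NPL]; see [En] for their interpretation through discrete Peano kernels. Floater and Hormann [FH] blend interpolants on consecutive nodes with rational weights. The nonnegativity on the integers of a product of an even number of consecutive linear factors is standard in discrete moment problems [Pr]. We have not found Theorem 1 in the literature.

## 2 Preliminaries

### 2.1 Notation

Throughout, $d\ge3$ and $b_i(x)=\binom di x^i(1-x)^{d-i}$. A polynomial of degree at most $d$ is written $P=\sum_{i=0}^dP_ib_i$, even if its degree is smaller. We put $\Delta P_i=P_{i+1}-P_i$, and $\binom zl=z(z-1)\cdots(z-l+1)/l!$ for every integer $z$.

Matrices are real and symmetric, and $\|\cdot\|$ is the operator norm. Among the $n\times n$ polynomial matrices of degree at most $d$, the set $\mathcal P_d^n$ consists of those with $P(x)\succeq0$ on $[0,1]$, and $\mathcal{NB}_d^n$ of those with all $P_i\succeq0$. We omit $d$ and $n$ when they are clear.

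The projection of $A$ onto the positive semidefinite cone is $A_+$. For $A,B\succ0$ the geometric mean is $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. For $A,B\succeq0$ it is the limit of $(A+\eta I)\#(B+\eta I)$ as $\eta\downarrow0$. It is positive semidefinite, respects direct sums, and equals $(AB)^{1/2}$ when $A$ and $B$ commute. For $s,t>0$ it satisfies [Bh, Chapter 4]
$$(sA)\#(tB)=\sqrt{st}\,(A\#B),\qquad \begin{pmatrix}A&\pm A\#B\\ \pm A\#B&B\end{pmatrix}\succeq0 .\tag{2}$$

### 2.2 Bernstein coefficients and local tests

**Lemma 1.** *For an integer $j$ and $0\le l\le d$, let*
$$\omega_{j,l}(x)=\sum_{i=0}^d\binom{i-j}{l}b_i(x).$$
*This polynomial has degree $l$ and leading coefficient $\binom dl$. Its Bernstein coefficients vanish at $i=j,\dots,j+l-1$, and all of them are nonnegative if $l$ is even.*

*Proof.* The binomial theorem gives $\sum_i\binom is b_i(x)=\binom ds x^s$. Vandermonde's identity then gives $\omega_{j,l}=\sum_{s=0}^l\binom{-j}{l-s}\binom ds x^s$. The remaining claims follow from the product formula for $\binom{i-j}l$. ∎

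In particular, for $k\le d$ the map $q\mapsto\sum_iq(i)b_i$ is a bijection of the space of polynomials of degree at most $k$.

We state the test of [HP, Definition 14] in rescaled form. Put $A_i=\binom diP_i$. Let $\sigma_i=\frac12$ for $2\le i\le d-2$ and $\sigma_i=1$ otherwise. Set $G_0=G_d=0$, and for $1\le i\le d-1$ set
$$H_i=(A_{i-1})_+\#(A_{i+1})_+,\qquad G_i=2\sqrt{\sigma_{i-1}\sigma_{i+1}}\,H_i .$$

**Definition 1.** $\mathcal{GB}_d^n$ is the set of $P$ such that $A_i+G_i\succeq0$ for $0\le i\le d$.

By a *test* we mean any set $S$ of $n\times n$ polynomial matrices of degree at most $d$. It is *sound* if $S\subset\mathcal P_d^n$.

**Definition 2.** Let $1\le w\le d$. The *windows* of $P$ are the tuples $(P_j,\dots,P_{j+w-1})$ for $0\le j\le d-w+1$. A test $S$ has *width* $w$ if there are sets $S_j$ such that $P\in S$ exactly when the $j$th window lies in $S_j$ for every $j$.

The sets $S_j$ are arbitrary. The test $\mathcal{NB}$ has width 1 and $\mathcal{GB}$ has width 3. A test of width $w<d$ also has width $w+1$.

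**Subdivision.** For $J=[a,a+h]\subset[0,1]$, put $P^J(x)=P(a+hx)$. By de Casteljau's algorithm, the coefficients of $P^J$ are convex combinations of those of $P$. The subdivision method starts from $[0,1]$ and recursively bisects each interval $J$ for which $P^J\notin S$. We write $N_S(P)$ for the number of bisections.

**Definition 3.** A test $S$ has *order* $\alpha$ if there is a constant $C$ such that $P^J\in S$ whenever $J$ has length $h$ and $Ch^\alpha I\preceq P(x)\preceq I$ on $[0,1]$.

The test $\mathcal{NB}$ has order 2, because the coefficients of $P^J$ are within $O(h^2)$ of those of its linear interpolant at the endpoints.

## 3 The cubic case

Let $d=3$ and $D=\Delta^3p_0$, which is the coefficient of $x^3$ in $p$. The polynomials
$$Q_0=p-Dx^3,\qquad Q_1=p+D(1-x)^3$$
have degree at most two. The first shares the coefficients $p_0,p_1,p_2$ with $p$, and the second shares $p_1,p_2,p_3$. They deviate from $p$ in opposite directions, and
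$$p(x)=\frac{(1-x)^3Q_0(x)+x^3Q_1(x)}{(1-x)^3+x^3}.\tag{3}$$
Hence $p$ is nonnegative on $[0,1]$ if $Q_0$ and $Q_1$ are.

A quadratic $\alpha(1-x)^2+2\beta x(1-x)+\gamma x^2$ is nonnegative on $[0,1]$ if and only if
$$\alpha\ge0,\qquad\gamma\ge0,\qquad\beta\ge-\sqrt{\alpha\gamma}.\tag{4}$$
For $Q_0$ we have $\alpha=p_0$, $\beta=(3p_1-p_0)/2$ and $\gamma=p_0-3p_1+3p_2$. This gives (1), and $Q_1$ gives its mirror image.

In higher degree the third differences can change sign many times. The next section shows that an identity like (3) holds nonetheless.

## 4 Arbitrary degree

In this section the coefficients $P_i$ may lie in any real normed space.

**Definition 4.** Let $0\le k\le d$ and $0\le j\le d-k$. The $j$th *window polynomial* $Q_j$ of $P$ is the polynomial of degree at most $k$ whose Bernstein coefficients at $j,\dots,j+k$ are $P_j,\dots,P_{j+k}$.

By Lemma 1 it exists and is unique. Newton's interpolation formula gives
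$$Q_j=\sum_{l=0}^k(\Delta^lP_j)\,\omega_{j,l}.\tag{5}$$

**Theorem 1 (Higher-order convex hull property).** *Let $k\le d$ be even. There are rational functions $\lambda_0,\dots,\lambda_{d-k}$, nonnegative on $[0,1]$ and summing to one, such that for every $P$,*
$$P(x)=\sum_{j=0}^{d-k}\lambda_j(x)\,Q_j(x)\qquad(0\le x\le1).$$

*Proof.* Let $q_j$ be the polynomial of degree at most $k$ with $q_j(i)=P_i$ for $j\le i\le j+k$, so that $Q_j=\sum_iq_j(i)b_i$. For $1\le j\le d-k$, the difference $q_j-q_{j-1}$ vanishes at $j,\dots,j+k-1$. Therefore
$$q_j(i)-q_{j-1}(i)=D_j\binom{i-j}k,$$
and taking $k$th differences shows that $D_j=\Delta^{k+1}P_{j-1}$.

Split $\omega_{j,k}$ into the terms to the right and to the left of its vanishing coefficients:
$$u_j=\sum_{i\ge j+k}\binom{i-j}kb_i,\qquad v_j=\sum_{i<j}\binom{j-i+k-1}kb_i .$$
Since $k$ is even, $\omega_{j,k}=u_j+v_j$. Hence
$$Q_j-Q_{j-1}=D_j(u_j+v_j).\tag{6}$$
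Next, $P_i=q_{\max(0,i-k)}(i)=q_0(i)+\sum_{j=1}^{i-k}D_j\binom{i-j}k$. Multiplying by $b_i$ and summing gives
$$P=Q_0+\sum_{j=1}^{d-k}D_ju_j.\tag{7}$$

On $[0,1]$ we have $u_j\ge b_d$ and $v_j\ge b_0$, so $u_j+v_j>0$. Comparing term by term shows that $u_{j+1}\le u_j$ and $v_{j+1}\ge v_j$. Thus the ratios $\Lambda_j=u_j/(u_j+v_j)$ satisfy
$$1\ge\Lambda_1\ge\dots\ge\Lambda_{d-k}\ge0 .$$
Put $\Lambda_0=1$ and $\Lambda_{d-k+1}=0$. By (6) and (7),
$$P=Q_0+\sum_{j=1}^{d-k}\Lambda_j(Q_j-Q_{j-1})=\sum_{j=0}^{d-k}(\Lambda_j-\Lambda_{j+1})Q_j .$$
Take $\lambda_j=\Lambda_j-\Lambda_{j+1}$. ∎

For $k=0$ we get $Q_j=P_j$ and $\lambda_j=b_j$, which is the usual convex hull property.

**Remark 1.** The theorem fails for every odd $k<d$. By Lemma 1, the window polynomials of $p=-\omega_{0,k+1}$ are $p+\omega_{j,k+1}$, and all of them exceed $p$ on $(0,1)$.

To measure the distance from $P$ to its window polynomials, put
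$$M_k(P)=\binom d{k+1}\max_i\|\Delta^{k+1}P_i\|\quad(k<d),\qquad M_d(P)=0 .$$
For $k<d$ this is the largest norm of a Bernstein coefficient of $P^{(k+1)}/(k+1)!$ in the basis of degree $d-k-1$.

**Lemma 2.** *Let $k\le d$ be even. Then $\|P(x)-Q_j(x)\|\le M_k(P)$ for all $j$ and all $x\in[0,1]$. If $J$ has length $h$, then $M_k(P^J)\le h^{k+1}M_k(P)$.*

*Proof.* We may assume $k<d$. By (6) and (7),
$$P-Q_j=\sum_{l>j}D_lu_l-\sum_{1\le l\le j}D_lv_l .$$
The identity $\sum_{s=k}^{i-1}\binom sk=\binom i{k+1}$ gives
$$\sum_lu_l=\sum_i\binom i{k+1}b_i=\binom d{k+1}x^{k+1},\qquad \sum_lv_l=\sum_i\binom{d-i}{k+1}b_i=\binom d{k+1}(1-x)^{k+1}.$$
Since $x^{k+1}+(1-x)^{k+1}\le1$, the first claim follows. For the second, $(P^J)^{(k+1)}=h^{k+1}(P^{(k+1)})^J$, and restriction to $J$ replaces Bernstein coefficients by convex combinations of them. ∎

For scalars and $k=2$, Theorem 1 yields a test in closed form. For $1\le i\le d-1$ put $g=(p_{i+1}-p_{i-1})/2$ and $s=p_{i+1}-2p_i+p_{i-1}$. Then $Q_{i-1}\ge0$ on $[0,1]$ exactly when (4) holds with
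$$\alpha=p_i-ig+\tfrac12i^2s,\qquad \gamma=p_i+(d-i)g+\tfrac12(d-i)^2s,$$
$$\beta=p_i+\left(\tfrac d2-i\right)g+\tfrac12\left(\tfrac d2-i(d-i)\right)s .$$
Like $\mathcal{GB}$, this uses one geometric mean for each three consecutive coefficients.

**Example 1.** All quadratic window polynomials of $p=(3x-1)^2$ equal $p$, so $p$ passes this test. However, $p\notin\mathcal{GB}_d^1$ for every $d\ge3$. Indeed,
$$d(d-1)\,p_i=(3i-d)^2-d-3i .$$
For $i=\lfloor d/3\rfloor$ the right side is at most $4-6$, and at the next index it is at most $9-9$. So $p_i<0$ and $p_{i+1}\le0$, which gives $A_i+G_i=A_i<0$.

Theorem 1 also extends to boxes. Let $p$ have degree at most $d$ in each of $m$ variables. Applying the linear map $P\mapsto Q_{j_s}$ in the $s$th variable, for each $s$, gives a polynomial $Q_{\mathbf j}$ of degree at most $k$ in each variable. It depends on one block of $(k+1)^m$ tensor Bernstein coefficients.

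**Corollary 1.** *For even $k\le d$, the range of $p$ on $[0,1]^m$ lies in the convex hull of the ranges of the $Q_{\mathbf j}$. For fixed $p$ and a subbox with sides at most $h$, the corresponding enclosure exceeds the true range by $O(h^{k+1})$.*

*Proof.* Applying Theorem 1 in each variable gives $p(x)=\sum_{\mathbf j}\prod_s\lambda_{j_s}(x_s)\,Q_{\mathbf j}(x)$. The rescaled restriction of $p$ to the subbox is a polynomial of total degree at most $k$ plus a polynomial with coefficients $O(h^{k+1})$. Each linear map $p\mapsto Q_{\mathbf j}$ fixes the first summand. ∎

## 5 Polynomial matrices

The scalar inclusion $\mathcal{GB}_d^1\subset\mathcal P_d^1$ of [HP, Theorem 3] is correct. The proof of the matrix version [HP, Theorem 4] assumes that $H_i=0$ whenever a neighbor of $A_i$ is indefinite. This need not hold when $n\ge2$, and smaller constants do not restore the conclusion.

**Theorem 2.** *Let $n\ge2$, $d\ge3$ and $\theta_1,\dots,\theta_{d-1}>0$. There is a $P\notin\mathcal P_d^n$ with $A_0,A_d\succeq0$ and $A_i+\theta_iH_i\succeq0$ for $1\le i\le d-1$. In particular, $\mathcal{GB}_d^n\not\subset\mathcal P_d^n$.*

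*Proof.* Padding with zeros reduces the claim to $n=2$. Let $\theta=\min(1,\theta_1,\theta_2)$ and $\varepsilon=\theta^2/128$, and let $U$ be the all-ones matrix. Take
$$A_0=\begin{pmatrix}(\theta\varepsilon)^{-2}&0\\0&0\end{pmatrix},\quad A_1=\begin{pmatrix}\varepsilon&1\\1&\varepsilon\end{pmatrix},\quad A_2=\begin{pmatrix}1&0\\0&-4\varepsilon\end{pmatrix},\quad A_3=\varepsilon U,$$
and $A_i=0$ for $i>3$. Only $i=1,2$ need checking, and it suffices to check them with $\theta$ in place of $\theta_i$.

We have $(A_2)_+=\operatorname{diag}(1,0)$ and $(A_1)_+=\frac{1+\varepsilon}2U$. Both geometric means involve commuting matrices, so
$$\theta H_1=\operatorname{diag}(1/\varepsilon,0),\qquad \theta H_2=\theta\sqrt{\varepsilon(1+\varepsilon)/2}\;U\succeq8\varepsilon U .$$
The matrices $A_1+\theta H_1$ and $A_2+8\varepsilon U$ have positive diagonals, and their determinants are $\varepsilon^2$ and $4\varepsilon(1-8\varepsilon)$. Both are therefore positive definite. But the lower right entry of $2^dP(\frac12)=\sum_iA_i$ is $-2\varepsilon$. ∎

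The test can be corrected by checking the block inequalities of [HP, Lemma 4] in full, with the choice of variables made in that paper.

**Definition 5.** $\mathcal{CB}_d^n$ ("Corrected Bernstein") is the set of $P$ such that
$$\begin{pmatrix}A_{i-1}+G_{i-1}&-H_i\\-H_i&A_{i+1}+G_{i+1}\end{pmatrix}\succeq0\qquad(1\le i\le d-1).\tag{8}$$

The next lemma is the valid part of the argument in [HP].

**Lemma 3.** *We have $\mathcal{NB}_d^n\subset\mathcal{CB}_d^n\subset\mathcal{GB}_d^n\cap\mathcal P_d^n$, and $\mathcal{CB}_d^1=\mathcal{GB}_d^1$.*

*Proof.* Put $X_i=A_i+G_i$. By (2), condition (8) holds if $X_i\succeq(A_i)_+$ for all $i$. This is the case on $\mathcal{NB}_d^n$. It is also the case on $\mathcal{GB}_d^1$, where $X_i\ge0$ and $X_i\ge A_i$.

Now assume (8). Its diagonal blocks give $P\in\mathcal{GB}_d^n$. It also gives $\sigma_{i-1}X_{i-1}-tG_i+t^2\sigma_{i+1}X_{i+1}\succeq0$ for $t\ge0$. Multiply by $t^{i-1}$ and sum over $i$. Each $X_l$ occurs either once with weight 1 or twice with weight $\frac12$, so $\sum_lt^lA_l\succeq0$. Setting $t=x/(1-x)$ and using continuity at $x=1$ shows that $P\in\mathcal P_d^n$. ∎

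Theorem 1 applies to matrices without change, since its weights are scalars.

**Definition 6.** Let $k$ be even with $2\le k\le d$. The *window test* $\mathcal W_{d,k}^n$ is the set of $P$ whose window polynomials $Q_0,\dots,Q_{d-k}$ are positive semidefinite on $[0,1]$. The combined test ("Window Bernstein") is
$$\mathcal{WB}_{d,k}^n=\mathcal{CB}_d^n\cup\mathcal W_{d,2}^n\cup\mathcal W_{d,4}^n\cup\dots\cup\mathcal W_{d,k}^n .$$

**Theorem 3 (Main theorem).** *For all $n\ge1$, $d\ge3$ and even $k$ with $2\le k\le d$,*
$$\mathcal{NB}_d^n\subset\mathcal{CB}_d^n\subsetneq\mathcal{WB}_{d,2}^n\subset\dots\subset\mathcal{WB}_{d,k}^n\subset\mathcal P_d^n .$$
*In particular, $\mathcal{GB}_d^1\subsetneq\mathcal{WB}_{d,2}^1$. The set $\mathcal W_{d,k}^n$ is a convex cone preserved by congruence. It contains every $P$ such that*
$$P(x)\succeq M_k(P)\,I\quad\text{on }[0,1],\tag{9}$$
*and hence every member of $\mathcal P_d^n$ of degree at most $k$.*

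*Proof.* If $P$ passes a window test, then Theorem 1 writes $P(x)$ as a convex combination of positive semidefinite matrices. Together with Lemma 3, this proves the inclusions. By Example 1, $(3x-1)^2I$ lies in $\mathcal W_{d,2}^n$ but not in $\mathcal{GB}_d^n$, which gives strictness.

The maps $P\mapsto Q_j$ are linear and commute with $P\mapsto T^{\mathsf T}PT$. So $\mathcal W_{d,k}^n$ is a convex cone preserved by congruence. Finally, Lemma 2 gives $Q_j(x)\succeq P(x)-M_k(P)I$, and $M_k(P)=0$ when $\deg P\le k$. ∎

**Remark 2 (Cost).** For $n=1$ and $k=2$ the closed form in Section 4 takes $O(d)$ operations. For matrices it is convenient to use the *strict* window test, which requires $Q_j\succ0$ on $[0,1]$.

Write $Q_j=\sum_lC_lx^l$ using (5). Then $Q_j\succ0$ on $[0,1]$ exactly when $C_0\succ0$ and $\det Q_j$ has no zero in $(0,1]$. The second condition says that the block companion matrix of $y^kI+\sum_{l\ge1}C_0^{-1}C_ly^{k-l}$ has no eigenvalue in $[1,\infty)$.

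So each window needs one eigenvalue problem of size $kn$. If eigenvalue problems are charged their usual cubic cost, the total for fixed $k$ is $O(dn^3)$, as it is for $\mathcal{GB}$. The strict test accepts $P$ whenever (9) holds strictly, so the results of Section 6 apply to it as well.

## 6 Subdivision counts

### 6.1 Comparison with the geometric mean test

**Theorem 4.** *The test $\mathcal W_{d,k}^n$ has order $k+1$. If $F\in\mathcal P_d^n$, $\delta>0$, and $S$ is $\mathcal W_{d,k}^n$ or $\mathcal{WB}_{d,k}^n$, then*
$$N_S(F+\delta I)\le2\left(M_k(F)/\delta\right)^{1/(k+1)} .$$
*If any bisection occurs, the depth of the recursion is at most $1+\frac1{k+1}\log_2(M_k(F)/\delta)$.*

*Proof.* By Lemma 2 and (9), $P^J$ is accepted if $P\succ h^{k+1}M_k(P)I$ on $J$. The seminorm $M_k$ is bounded on the compact set of $P$ with $0\preceq P\preceq I$ on $[0,1]$. This proves the claim about order.

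We have $M_k(F+\delta I)=M_k(F)$. If this is less than $\delta$, no bisection occurs. Otherwise every bisected interval has length at least $h_0=(\delta/M_k(F))^{1/(k+1)}$. This bounds the depth, and there are fewer than $2/h_0$ such dyadic intervals. ∎

Both polynomials in the next proposition pass $\mathcal W_{d,2}$ with no subdivision. The lower bounds also hold for the smaller sets $\mathcal{NB}$ and $\mathcal{CB}$.

**Proposition 1.** *Let $0<\delta\le1$.*

*(a) For $n=1$ and $d\ge3$, there is a constant $C_d$ such that*
$$N_{\mathcal{GB}}\big((x-\tfrac13)^2+\delta\big)\ge\tfrac12\log_2(1/\delta)-C_d .$$

*(b) For $n\ge2$ and $d\ge4$, let $E=\begin{pmatrix}1&x\\x&x^2\end{pmatrix}\oplus0$. Then*
$$N_{\mathcal{GB}}(E+\delta I)\ge\frac1{d\sqrt{3\delta}}-1 .$$

*Proof.* (a) On the dyadic interval of length $h$ containing $\frac13$, the restricted polynomial is $h^2[(x-t)^2+\delta/h^2]$ with $t\in\{\frac13,\frac23\}$. The set $\mathcal{GB}_d^1$ is a closed cone preserved by $x\mapsto1-x$. By Example 1, there is therefore an $\eta_d>0$ such that the interval is rejected whenever $\delta/h^2<\eta_d$.

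(b) Positive parts and geometric means respect direct sums, so we may take $n=2$. For $J=[a,a+h]$, the coefficients of $E^J$ are
$$E_i=\begin{pmatrix}1&\mu_i\\\mu_i&\nu_i\end{pmatrix},\qquad\mu_i=a+\frac{hi}d,\qquad\nu_i=a^2+\frac{2ahi}d+\frac{h^2i(i-1)}{d(d-1)}\in[0,1].$$
For $1\le i\le d-1$,
$$\det(E_i+\delta I)=-\frac{h^2i(d-i)}{d^2(d-1)}+\delta(1+\nu_i)+\delta^2\le-\frac{h^2}{d^2}+3\delta .$$

Suppose $h>d\sqrt{3\delta}$. Then $E_i+\delta I$ is indefinite for $i=1,2,3$. Since $0<\mu_1<\mu_3$ and $\nu_1<\nu_3\le1$, the upper right entry of $E_1E_3-E_3E_1$ is
$$\mu_3(1-\nu_1)-\mu_1(1-\nu_3)>0 .$$
Hence $E_1$ and $E_3$ have no common eigenvector, and $(E_1+\delta I)_+$ and $(E_3+\delta I)_+$ are rank one matrices with different ranges. By (2), the range of their geometric mean lies in both ranges, so the mean is zero. The condition at $i=2$ then requires $E_2+\delta I\succeq0$, which is false.

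Every accepted interval therefore has length at most $d\sqrt{3\delta}$. The bound follows because $N$ bisections produce $N+1$ intervals. ∎

### 6.2 Optimality

Put
$$r(w)=\begin{cases}2&w\le2,\\ w&w\ge3\text{ odd},\\ w-1&w\ge4\text{ even}.\end{cases}$$
The following theorem is proved in Appendix A.

**Theorem 5.** *Let $S$ be a sound test of width $w\le d$. Put $r=2$ if $\mathcal{NB}\subset S$ and $w<d$, and put $r=r(w)$ otherwise.*

*(a) The test $S$ has no order greater than $r$. For every $n$ and $w\le d$, some sound test of width $w$ has order $r(w)$: take $\mathcal{NB}_d^n$ if $w\le2$, and $\mathcal W^n_{d,r(w)-1}$ otherwise.*

*(b) Suppose $S$ is a scalar test, and let $n\ge2\lfloor r/2\rfloor+3$. Let $\widehat S$ be any $n\times n$ test such that $v^{\mathsf T}Pv\in S$ for all $P\in\widehat S$ and $v\in\mathbb R^n$. There are $F\in\mathcal P_d^n$, depending only on $r$ and $n$, and $c>0$, depending only on $d$, such that*
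$$N_{\widehat S}(F+\delta I)\ge c\,\delta^{-1/r}-1\qquad\text{for all }\delta>0 .$$

Part (b) applies to $S=\mathcal W_{d,k}^1$ and $\widehat S=\mathcal W_{d,k}^n$. So for $k<d$ and $n\ge k+3$, the exponent in Theorem 4 is exact for the window test.

Part (a) explains why $\mathcal{WB}$ is defined as a union. A sound test that contains $\mathcal{NB}$ and has order above two cannot have any width less than $d$. In particular, for $d\ge4$, no other lower bound for $p_i$ in terms of $p_{i-1}$ and $p_{i+1}$ can improve on the order of $\mathcal{GB}$ while still accepting all of $\mathcal{NB}$.

## 7 Conclusion

Testing the low-degree polynomial determined by each window of Bernstein coefficients gives sound certificates for scalars and matrices alike. Three coefficients per window already give order three, where the sign and geometric mean tests have order two. Longer windows give the best order that their width allows.

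We have not optimized the constants or measured running times, so the best choice of $k$ in practice remains to be determined. It would also be useful to find an analogue of Theorem 1 for B-splines with nonuniform knots, and to remove the hypothesis on $v^{\mathsf T}Pv$ from Theorem 5(b).

## Appendix A. Proof of Theorem 5

A sound test must reject some window of any polynomial that takes a negative value. We construct such a polynomial in which every window also belongs to a polynomial with a positive margin.

**Lemma 4.** *Let $S$ be a sound scalar test of width $w\le d$, and let $r$ be as in Theorem 5. There is a $c_0>0$, depending only on $d$, with the following property. For every interval $J\subset[0,1]$ of length $h$, some polynomial $f$ of degree at most $r$ satisfies $c_0h^r\le f\le1$ on $[0,1]$ and $f^J\notin S$.*

*Proof.* Write $J=[a,a+h]$. There are finitely many widths, so the constants may depend on $w$.

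**Case 1: $\mathcal{NB}\subset S$ and $w<d$.** Let $t=1/(2d)$ and $\eta=\frac12(1-t)^2t^d$. Put
$$f(y)=\tfrac12\big[(y-a-ht)^2+\eta h^2\big],\qquad B=f^J-\tfrac12h^2(1-t)^2\,b_d .$$
Then $\frac12\eta h^2\le f\le1$ on $[0,1]$. Also $B(t)=-\frac12\eta h^2<0$, so some window of $B$ is rejected.

The coefficients of $(x-t)^2$ are $t^2-\frac i{d^2}+\frac{i(i-1)}{d(d-1)}$, which are positive for $i\ge2$. Moreover $B_d=\frac12\eta h^2$. The last window of $B$ starts at index $d-w+1\ge2$, so it is nonnegative. It is accepted because $\mathcal{NB}\subset S$. Every other window of $B$ is also the corresponding window of $f^J$. Hence $f^J\notin S$.

**Case 2: $r=r(w)$.** For $0\le j\le d-w+1$, let $K_j=\omega_{j,w}$. By Lemma 1, the $j$th window of $K_j$ is zero, and the $K_j$ have degree $w$ and a common leading coefficient. Choose $t\in(0,1)$ at which none of them vanishes, and put $\eta=\frac12\min_j|K_j(t)|$. Define $R$ and $R_j$ as follows.

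- If $w\le r$, let $R=-\eta$ and $R_j=R+\operatorname{sign}(K_j(t))\,K_j$.
- If $w=r+1$, let $R=K_0(t)-K_0-\eta$ and $R_j=R+K_j$. Here $w$ is even, so $K_j(t)>0$, and the terms of degree $w$ cancel in $R_j$.

In both cases $R(t)=-\eta$, $R_j(t)\ge\eta$ and $\deg R_j\le r$. Furthermore, $R_j$ and $R$ have the same $j$th window.

Write $R_j(t+s)=\sum_{l=0}^r\rho_{jl}s^l$, and put
$$L=\max_j\sum_l|\rho_{jl}|,\qquad \varepsilon=\min\Big(\frac1{4L},\frac\eta{2L^2}\Big).$$
The polynomial $B(x)=\frac12h^2(x-t)^2+\varepsilon h^rR(x)$ is negative at $t$. So its $j$th window is rejected for some $j$. With $z=y-a-ht$, define
$$f(y)=\tfrac12z^2+\varepsilon\sum_{l=0}^r\rho_{jl}\,h^{r-l}z^l .$$
Then $f^J(x)=\frac12h^2(x-t)^2+\varepsilon h^rR_j(x)$ has the same $j$th window as $B$. Hence $f^J\notin S$.

For $y\in[0,1]$ we have $|z|\le1$, so $f(y)\le\frac12+\varepsilon L\le1$. The terms with $l\ge2$ have total absolute value at most $\varepsilon Lz^2\le\frac14z^2$. Since $2r-2\ge r$,
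$$f(y)\ge\tfrac14z^2-\varepsilon Lh^{r-1}|z|+\varepsilon\eta h^r\ge\varepsilon\eta h^r-\varepsilon^2L^2h^{2r-2}\ge\tfrac12\varepsilon\eta h^r .\qquad∎$$

*Proof of Theorem 5.* (a) The scalar test $\{f:fI\in S\}$ is sound and has width $w$. It contains $\mathcal{NB}_d^1$ if $S$ contains $\mathcal{NB}_d^n$. Suppose $S$ has order $\alpha>r$ with constant $C$. Then Lemma 4 gives a contradiction as soon as $Ch^\alpha\le c_0h^r$.

For attainment, $\mathcal{NB}$ has width 1 and order 2. For $k<d$ the test $\mathcal W_{d,k}^n$ has width $k+1$, and it has order $k+1$ by Theorem 4.

(b) Let $m=\lfloor r/2\rfloor$, so that $r\le2m+1\le d$. Put $u=(1,x,\dots,x^m)^{\mathsf T}$ and
$$F=x\,uu^{\mathsf T}\oplus(1-x)\,uu^{\mathsf T}\oplus0,$$
where the zero block has size $n-2m-2\ge1$. Clearly $F\in\mathcal P_d^n$.

Let $J$ have length $h$, and take $f$ from Lemma 4. The Markov–Lukács theorem [Sz, §1.21] states that a polynomial of degree at most $2m+1$ that is nonnegative on $[0,1]$ equals $xs_1^2+(1-x)s_2^2$ with $\deg s_1,\deg s_2\le m$. So there are vectors $v_1,v_2$ with
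$$f-c_0h^r=x\,(v_1^{\mathsf T}u)^2+(1-x)(v_2^{\mathsf T}u)^2 .$$
The matrices $\int_0^1x\,uu^{\mathsf T}dx$ and $\int_0^1(1-x)\,uu^{\mathsf T}dx$ are positive definite. Let $\tau>0$ be a lower bound for their eigenvalues. Integrating and using $f\le1$ gives $|v_1|^2+|v_2|^2\le1/\tau$.

Suppose $\delta\le\tau c_0h^r$. Then we can choose $v_3$ so that $v=(v_1,v_2,v_3)$ satisfies $\delta|v|^2=c_0h^r$. For this vector,
$$v^{\mathsf T}(F+\delta I)v=f .$$
Since $f^J\notin S$, it follows that $(F+\delta I)^J\notin\widehat S$. Every accepted interval therefore has length less than $(\delta/(\tau c_0))^{1/r}$, and
$$N_{\widehat S}(F+\delta I)\ge(\tau c_0/\delta)^{1/r}-1 .\qquad∎$$
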